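\documentclass[a4paper,10pt]{article}
\usepackage{times}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ST}[1]{\mathcal{S}_{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hb}{\hat\beta}
\newcommand{\hth}{\hat\theta}
\newcommand{\Ag}{\mathcal{A}_{\mathrm{groups}}}
\newcommand{\Af}{\mathcal{A}_{\mathrm{features}}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the GAP Safe Screening Rules for Sparse-Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening rules certify, before a solver has converged, that some regression
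coefficients vanish at the optimum. For the Sparse-Group Lasso, Ndiaye, Fercoq,
Gramfort and Salmon gave one such rule for groups and one for features, together with
a safe sphere computed from the duality gap. Their proof uses Fenchel duality,
sub-differential calculus and a three-case study of a ball and a cube. We prove the
same statements from first principles. Both rules follow from a single chain of four
inequalities, with no case analysis, and the safe radius comes from the identity that
establishes duality. The method also shows that setting a GAP-screened block of the
current iterate to zero decreases the objective by an explicit amount.
\end{abstract}

\section{Introduction}

In many high dimensional regression problems the features come in groups, few groups
are relevant, and few features matter inside a relevant group. The Sparse-Group Lasso
\citep{Simon13} models this by adding an $\ell_1$ penalty to a sum of Euclidean norms.

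Since most coefficients of the solution are zero, a solver gains time by identifying
them early. The safe rules of \citet{ElGhaoui12} do so without error, using a region
known to contain the dual solution. \citet{Bonnefoy15} updated the region along the
iterations, and \citet{Fercoq15} obtained from the duality gap a sphere that shrinks to
a point. For the Sparse-Group Lasso, screening at two levels is due to \citet{Wang14}.
\citet{Ndiaye16} combined it with the GAP safe sphere. Their main result has two parts:
explicit tests valid for any safe sphere (their Theorem~1), and the safe radius (their
Theorem~2).

Most of the work lies in the first part. One derives the dual problem, describes the
dual ball by an inf-convolution, and deduces ideal rules at the dual solution from the
sub-differentials of the two norms. One then maximizes the norm of the
soft-thresholding operator over a ball, in three cases according to the position of the
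ball relative to a cube.

Here, we avoid this route. We compare an optimal vector with the same vector from which
one block has been deleted, and apply H\"older's inequality once
(Lemma~\ref{lm:holder}). This gives the feature test and both branches of the group
test together. The two theorems are proved with their original hypotheses and
constants, for every primal solution. The whole argument runs from
Section~\ref{sec:holder} to Section~\ref{sec:radius}. It quotes no result on duality,
conjugates or sub-differentials, and it needs no description of the dual ball. The rest
of the paper gives by-products, among them a descent property
(Theorem~\ref{th:descent}) that we have not seen stated before.

Several ingredients come from earlier work. Splitting a vector into its clipped and
soft-thresholded parts is central in \citet{Wang14}. Expressing screening tests through
support functions, as Lemma~\ref{lm:holder} implicitly does, is proposed in
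\citet{Ndiaye20}. The computations of Section~\ref{sec:sgl} are standard; see
\citet[Section~2]{Saoud26} for a recent account in the Lasso case. Finally,
\citet{Herzet22} obtained $\ell_1$ screening tests without a safe region, a feature
shared by Theorem~\ref{th:descent}. Appendix~\ref{app:others} compares the proofs in
more detail.

\subsection*{Notation}
We keep the setting of \citet{Ndiaye16}, and cite its statements by their numbers in
the February 2016 arXiv version. The data are $y\in\bbR^n$ and $X\in\bbR^{n\times p}$,
and $\cG$ is a partition of $[p]=\{1,\dots,p\}$. For $A\subset[p]$ and $b\in\bbR^p$, we
write $X_A$ and $b_A$ for the columns and entries indexed by $A$. The vector
$b^{-A}\in\bbR^p$ is $b$ with these entries replaced by zero, so that
$Xb-Xb^{-A}=X_Ab_A$.

The symbol $\norm{\cdot}$ means the Euclidean norm for vectors and the spectral norm for
matrices, and $\mathcal{B}(\theta,r)$ is the closed Euclidean ball. The dual of a norm
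$\Omega$ is $\Omega^D(\xi)=\max\{\xi^\top b:\Omega(b)\le1\}$. With $(t)_+=\max(t,0)$,
soft-thresholding at level $\tau\ge0$ is
$[\ST{\tau}(\xi)]_j=\sign(\xi_j)(|\xi_j|-\tau)_+$.

\section{Soft-thresholding and H\"older's inequality}\label{sec:holder}

For $\tau\ge0$ and $\xi\in\bbR^d$, let
\begin{equation}\label{eq:delta}
\delta_\tau(\xi):=\norm{\ST{\tau}(\xi)}-(\tau-\norm{\xi}_\infty)_+ .
\end{equation}
This equals $\norm{\ST{\tau}(\xi)}$ if $\norm{\xi}_\infty>\tau$, and
$\norm{\xi}_\infty-\tau$ otherwise. For a scalar, $\delta_\tau(\xi)=|\xi|-\tau$.

\begin{lemma}\label{lm:holder}
For all $\xi,u\in\bbR^d$, one has
$\xi^\top u\le\tau\norm{u}_1+\delta_\tau(\xi)\norm{u}$.
\end{lemma}
\begin{proof}
Let $a=(\tau-\norm{\xi}_\infty)_+$. Then
$\norm{\xi-\ST{\tau}(\xi)}_\infty=\min(\tau,\norm{\xi}_\infty)=\tau-a$. By H\"older's
inequality, and then $\norm{u}_1\ge\norm{u}$,
\[
\xi^\top u\le(\tau-a)\norm{u}_1+\norm{\ST{\tau}(\xi)}\,\norm{u}
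\le\tau\norm{u}_1+\big(\norm{\ST{\tau}(\xi)}-a\big)\norm{u}.\qedhere
\]
\end{proof}

\begin{remark}
Geometrically, $\delta_\tau$ is the signed distance to the cube $[-\tau,\tau]^d$, while
$\norm{\ST{\tau}(\cdot)}$ is the ordinary distance. We do not use this fact, but it
explains why no cases arise below: $\delta_\tau$ records how deep a point lies inside
the cube.
\end{remark}

\section{Sparse-Group Lasso regression}\label{sec:sgl}

Fix $\lambda>0$, $\tau\in[0,1]$ and weights $w_g\ge0$. Put $c_g=(1-\tau)w_g$ and assume
$\tau+c_g>0$ for each group, so that
\[
\Omega(b):=\tau\norm{b}_1+\sum_{g\in\cG}c_g\norm{b_g}
\]
is a norm. The primal and dual objectives are
\[
P(b)=\tfrac12\norm{y-Xb}^2+\lambda\Omega(b),\qquad
D(\theta)=\tfrac12\norm{y}^2-\tfrac{\lambda^2}{2}\norm{\theta-y/\lambda}^2 .
\]
The function $P$ is continuous and coercive. Throughout, $\hb$ denotes any one of its
minimizers. The function $D$ is maximized over
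$\Delta=\{\theta\in\bbR^n:\Omega^D(X^\top\theta)\le1\}$.

Let $h_\theta(b):=\Omega(b)-\theta^\top Xb$. By definition of the dual norm,
$\theta\in\Delta$ means that $h_\theta\ge0$ on $\bbR^p$. Expanding the squares gives,
for all $b$ and $\theta$,
\begin{equation}\label{eq:gap}
P(b)-D(\theta)=\tfrac12\norm{y-Xb-\lambda\theta}^2+\lambda h_\theta(b)
\qquad\textbf{(gap identity)}.
\end{equation}

\begin{proposition}[Optimality]\label{prop:opt}
The vector $\hth:=(y-X\hb)/\lambda$ is the unique maximizer of $D$ over $\Delta$. In
particular it does not depend on the choice of $\hb$. Moreover,
\begin{align}
\hth^\top Xb&\le\Omega(b)
&&\text{for all $b\in\bbR^p$, with equality at $b=\hb$,}\label{eq:opt}\\
\tfrac{\lambda^2}{2}\norm{\hth-\theta}^2&\le P(\hb)-D(\theta)
&&\text{for all $\theta\in\Delta$, with equality at $\theta=\hth$.}\label{eq:growth}
\end{align}
\end{proposition}
\begin{proof}
Write $h=h_{\hth}$. For $b\in\bbR^p$ and $0<t\le1$, convexity of $\Omega$ gives
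\[
0\le P\big(\hb+t(b-\hb)\big)-P(\hb)
\le\lambda t\big(h(b)-h(\hb)\big)+\tfrac{t^2}{2}\norm{X(b-\hb)}^2 .
\]
Dividing by $t$ and letting $t\to0$ yields $h(b)\ge h(\hb)$. The choices $b=0$ and
$b=2\hb$ force $h(\hb)=0$. This proves \eqref{eq:opt}, and so $\hth\in\Delta$. The gap
identity at $b=\hb$ now gives \eqref{eq:growth}. Hence $D(\theta)<P(\hb)=D(\hth)$ for
every other $\theta\in\Delta$.
\end{proof}

\section{GAP safe rules for the Sparse-Group Lasso}

\subsection{The screening rules}

A ball is called a \textbf{safe sphere} if it contains $\hth$. Its center need not be
dual feasible.

\begin{theorem}[Safe rules; {\citealp[Theorem~1]{Ndiaye16}}]\label{th:rules}
Let $\mathcal{B}(\theta_c,r)$ be a safe sphere. For $g\in\cG$, set
\[
\mathcal{T}_g:=
\begin{cases}
\norm{\ST{\tau}(X_g^\top\theta_c)}+r\norm{X_g}
 &\text{if }\norm{X_g^\top\theta_c}_\infty>\tau,\\
\big(\norm{X_g^\top\theta_c}_\infty+r\norm{X_g}-\tau\big)_+&\text{otherwise.}
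\end{cases}
\]
\textbf{Group level:} every $g\in\cG$ with $\mathcal{T}_g<(1-\tau)w_g$ has $\hb_g=0$.\\
\textbf{Feature level:} every $j\in[p]$ with $|X_j^\top\theta_c|+r\norm{X_j}<\tau$ has
$\hb_j=0$.
\end{theorem}
\begin{proof}
Call \emph{block} a pair $(A,c)$ of the form $(g,c_g)$ or $(\{j\},0)$. Deleting entries
does not increase any group norm, so every block satisfies
\begin{equation}\label{eq:delete}
\tau\norm{b_A}_1+c\norm{b_A}\le\Omega(b)-\Omega(b^{-A})\qquad\text{for all }b\in\bbR^p.
\end{equation}
By \eqref{eq:delta}, $\mathcal{T}_g=(\delta_\tau(X_g^\top\theta_c)+r\norm{X_g})_+$ and
$|X_j^\top\theta_c|-\tau=\delta_\tau(X_j^\top\theta_c)$. Either test therefore gives,
for its block,
\begin{equation}\label{eq:test}
\delta_\tau(X_A^\top\theta_c)+r\norm{X_A}<c .
\end{equation}
Now let $u=\hb_A$. Then
\begin{align*}
\tau\norm{u}_1+c\norm{u}
&\le\Omega(\hb)-\Omega(\hb^{-A})&&\text{by \eqref{eq:delete}}\\
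&\le\hth^\top X_Au&&\text{by \eqref{eq:opt} at $\hb$ and at $\hb^{-A}$}\\
&\le\theta_c^\top X_Au+r\norm{X_A}\,\norm{u}&&\text{since $\norm{\hth-\theta_c}\le r$}\\
&\le\tau\norm{u}_1+\big(\delta_\tau(X_A^\top\theta_c)+r\norm{X_A}\big)\norm{u}
&&\text{by Lemma~\ref{lm:holder}.}
\end{align*}
The $\ell_1$ terms cancel, and \eqref{eq:test} forces $u=0$.
\end{proof}

\subsection{GAP safe sphere}\label{sec:radius}

\begin{theorem}[Safe radius; {\citealp[Theorem~2]{Ndiaye16}}]\label{th:radius}
Let $\beta\in\bbR^p$ and $\theta\in\Delta$. Then
$\hth\in\mathcal{B}(\theta,r(\beta,\theta))$, where
\[
r(\beta,\theta):=\sqrt{\frac{2\,(P(\beta)-D(\theta))}{\lambda^2}} .
\]
\end{theorem}
\begin{proof}
Use $P(\hb)\le P(\beta)$ in \eqref{eq:growth}.
\end{proof}

This completes the proof of the main result.

\subsection{Screening as a descent step}

Theorems~\ref{th:rules} and~\ref{th:radius} concern exact minimizers. When a solver
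discards a block, however, the current iterate may still be nonzero on it. For the GAP
safe sphere, erasing these entries always improves the iterate.

\begin{theorem}[Descent]\label{th:descent}
Let $\beta\in\bbR^p$, $\theta\in\Delta$ and $r=r(\beta,\theta)$. Let $(A,c)$ be a block
that passes the test \eqref{eq:test} with center $\theta$, that is,
$\eta:=c-\delta_\tau(X_A^\top\theta)-r\norm{X_A}>0$. Then every $b$ with
$P(b)\le P(\beta)$ satisfies
\[
P(b^{-A})\le P(b)-\lambda\eta\norm{b_A}-\tfrac12\norm{X_A}^2\norm{b_A}^2 .
\]
\end{theorem}
\begin{proof}
We may assume $u:=b_A\ne0$. Put $R=\lambda r$, $s=\norm{X_A}\,\norm{u}$ and
$e=y-Xb-\lambda\theta$. By \eqref{eq:delete} and Lemma~\ref{lm:holder},
\begin{equation}\label{eq:drop}
\lambda h_\theta(b)-\lambda h_\theta(b^{-A})
\ge\lambda\big(c-\delta_\tau(X_A^\top\theta)\big)\norm{u}=Rs+\lambda\eta\norm{u}.
\end{equation}
Since $h_\theta(b^{-A})\ge0$, the gap identity gives
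$R^2\ge2(P(b)-D(\theta))>\norm{e}^2+2Rs$. Hence $R>2s$ and $\norm{e}^2\le(R-s)^2$, so
$\norm{e}\le R-s$. Subtracting the gap identities at $b^{-A}$ and $b$, and using
\eqref{eq:drop}, we get
\begin{align*}
P(b^{-A})-P(b)
&\le\tfrac12\norm{e+X_Au}^2-\tfrac12\norm{e}^2-Rs-\lambda\eta\norm{u}\\
&\le(R-s)s+\tfrac12s^2-Rs-\lambda\eta\norm{u}
=-\tfrac12s^2-\lambda\eta\norm{u}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
Taking $b=\hb$ gives $\hb_A=0$. This is a second proof that the tests are safe for the
GAP safe sphere. It is purely algebraic, and uses neither Proposition~\ref{prop:opt} nor
the dual solution. Also, $b^{-A}$ again satisfies the hypothesis. The screened blocks
can thus be erased one after another, in any order, without recomputing the sphere.
\end{remark}

\begin{remark}
Descent does not follow from safety alone. Take $X=(2\ \ 1)$, $y=10$ and
$\lambda=\tau=1$. Then $\hth=1/2$, and the safe sphere $\{\hth\}$ discards the second
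feature. Yet $P(0,9)=9.5$ and $P(0,0)=50$.
\end{remark}

\subsection{Convergence of the active sets}

To a bounded set $\cR$ containing $\hth$, associate the groups and features that it
does not discard:
\[
\Ag(\cR)=\Big\{g:\sup_{\theta\in\cR}\norm{\ST{\tau}(X_g^\top\theta)}\ge c_g\Big\},\qquad
\Af(\cR)=\bigcup_{g\in\Ag(\cR)}\Big\{j\in g:\sup_{\theta\in\cR}|X_j^\top\theta|\ge\tau\Big\}.
\]
The convergence statements that accompany the main result only require continuity; see
Appendix~\ref{app:proofs}.

\begin{proposition}[{\citealp[Propositions~5 and~6]{Ndiaye16}}]\label{prop:conv}
(i) Suppose $\beta_k\to\hb$. Let $\rho_k=y-X\beta_k$ and
$\theta_k=\rho_k/\max(\lambda,\Omega^D(X^\top\rho_k))\in\Delta$. Then $\theta_k\to\hth$
and $r(\beta_k,\theta_k)\to0$.
(ii) Suppose the sets $\cR_k$ contain $\hth$ and their diameters tend to zero. Then
$\Ag(\cR_k)=\Ag(\{\hth\})$ and $\Af(\cR_k)=\Af(\{\hth\})$ for all large $k$.
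\end{proposition}

\section{Properties of the Sparse-Group Lasso}

The proofs above never evaluate $\Omega^D$, but a solver must do so to form $\theta_k$.
The known formulas \citep[Proposition~7]{Ndiaye16} also follow from
Lemma~\ref{lm:holder}, together with the identity
\begin{equation}\label{eq:equality}
\xi^\top u=\alpha\norm{u}_1+\norm{u}^2\qquad\text{for }u=\ST{\alpha}(\xi),\ \alpha\ge0,
\end{equation}
which holds coordinate by coordinate.

\begin{proposition}[Dual norm]\label{prop:dual}
For $\xi\in\bbR^p$ and $\nu\ge0$, one has $\Omega^D(\xi)\le\nu$ if and only if
$\norm{\ST{\tau\nu}(\xi_g)}\le c_g\nu$ for all $g\in\cG$.
\end{proposition}
\begin{proof}
If the condition holds, Lemma~\ref{lm:holder} at level $\tau\nu$ gives
$\xi_g^\top b_g\le\nu(\tau\norm{b_g}_1+c_g\norm{b_g})$, and we sum over $g$. Conversely,
apply $\xi^\top b\le\nu\Omega(b)$ to the vector equal to $u=\ST{\tau\nu}(\xi_g)$ on $g$
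and to zero elsewhere. By \eqref{eq:equality}, this reads $\norm{u}^2\le c_g\nu\norm{u}$.
\end{proof}

The case $\nu=1$ is the description of the dual ball found by \citet{Wang14}. In general
$\Omega^D(\xi)=\max_g\nu_g$, where $\nu_g$ is the least $\nu\ge0$ with
$\norm{\ST{\tau\nu}(\xi_g)}\le c_g\nu$. The number $(\tau+c_g)\nu_g$ is the
$\epsilon$-norm of $\xi_g$ for $\epsilon=c_g/(\tau+c_g)$; see \citet{Burdakov01}. It is
found by sorting and solving a quadratic equation \citep{Burdakov01,Wang14,Ndiaye16}. For
completeness, Appendix~\ref{app:proofs} includes this known computation.

\begin{proposition}\label{prop:sort}
For a group of size $d$, the number $\nu_g$ is obtained with one sort and $O(d)$ further
operations.
\end{proposition}

\section{Conclusion}

The group rule and the feature rule for the Sparse-Group Lasso are the same test
\eqref{eq:test}, applied to two kinds of blocks. Its safety follows from deleting the
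block and using H\"older's inequality. With the GAP safe sphere, the same estimate shows
that screening is a descent step on the whole sublevel set of the current iterate. It
would be interesting to know which smaller safe spheres, such as those of
\citet{Tran25}, keep a descent property.

\appendix

\section{Proofs of the complementary results}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
(i) The map $\rho\mapsto\rho/\max(\lambda,\Omega^D(X^\top\rho))$ is continuous. It sends
$\lim\rho_k=\lambda\hth$ to $\hth$, because $\hth\in\Delta$. Thus $\theta_k\to\hth$, and
$P(\beta_k)-D(\theta_k)\to P(\hb)-D(\hth)=0$.

(ii) For a continuous function $f$, the numbers $\sup_{\cR_k}f$ are at least $f(\hth)$
and tend to $f(\hth)$. Given a threshold $t$, the conditions $\sup_{\cR_k}f\ge t$ and
$f(\hth)\ge t$ are therefore equivalent for large $k$. The active sets are defined by
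finitely many conditions of this form.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sort}]
Write $x=\xi_g$ and $c=c_g$. If $x=0$, $\tau=0$ or $c=0$, then $\nu_g$ is respectively
$0$, $\norm{x}/c$ or $\norm{x}_\infty/\tau$. Otherwise $\nu_g$ is the zero of
$\varphi(\nu)=\norm{\ST{\tau\nu}(x)}^2-c^2\nu^2$, which is continuous and strictly
decreasing on $[0,\infty)$, with $\varphi(0)>0$. Sort the $|x_i|$ as
$z_1\ge\dots\ge z_d$, and set
\[
z_{d+1}=0,\qquad s_k=\sum_{i\le k}z_i,\qquad q_k=\sum_{i\le k}z_i^2,\qquad
a_k=k\tau^2-c^2 .
\]
On $I_k=[z_{k+1}/\tau,z_k/\tau]$ we have $\varphi(\nu)=q_k-2\tau s_k\nu+a_k\nu^2$. One
pass finds the largest $k\in[d]$ with $\varphi(z_k/\tau)\le0$; the index $k=1$ always
qualifies. Then $\nu_g\in I_k$, so $a_k\nu_g\le k\tau z_k\le\tau s_k$. The equation
$\varphi(\nu_g)=0$ gives both $(\tau s_k-a_k\nu_g)^2=\tau^2s_k^2-a_kq_k$ and
$q_k=\nu_g(2\tau s_k-a_k\nu_g)$. Hence
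\[
\nu_g=\frac{q_k}{\tau s_k+\sqrt{\tau^2s_k^2-a_kq_k}} .\qedhere
\]
\end{proof}

\section{Notes about other proofs}\label{app:others}

\subsubsection*{The geometric bound}
\citet{Ndiaye16} reach Theorem~\ref{th:rules} through ideal rules at $\hth$ (their
Proposition~3) and the bound $\norm{\ST{\tau}(X_g^\top\theta)}\le\mathcal{T}_g$ on
$\mathcal{B}(\theta_c,r)$ (their Proposition~4, which shortens an argument of
\citealp{Wang14}). \citet{Zhang20} extends this scheme to other group norms. We use
neither statement, but both are recovered. The first is Theorem~\ref{th:rules} with
$\theta_c=\hth$ and $r=0$. For the second, let $u=\ST{\tau}(X_g^\top\theta)$. Then
\eqref{eq:equality} and Lemma~\ref{lm:holder} give
\[
\norm{u}^2=\theta^\top X_gu-\tau\norm{u}_1
\le\big(\delta_\tau(X_g^\top\theta_c)+r\norm{X_g}\big)\norm{u}\le\mathcal{T}_g\norm{u}.
\]

\subsubsection*{Shortcuts that do not give the full theorem}
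The fact that $\ST{\tau}$ is $1$-Lipschitz gives only the first branch of
$\mathcal{T}_g$. When $X_g^\top\theta_c=0$ and $c_g>0$, it requires $r\norm{X_g}<c_g$,
whereas Theorem~\ref{th:rules} requires $r\norm{X_g}<\tau+c_g$.

The generic sphere test of \citet[Eq.~(8)]{Ndiaye17} is
$\Omega_g^D(X_g^\top\theta_c)+r\sup_{\norm{v}=1}\Omega_g^D(X_g^\top v)<1$, where
$\Omega_g=\tau\norm{\cdot}_1+c_g\norm{\cdot}$. It has a short proof, but it does not
contain Theorem~\ref{th:rules} either. Take $X_g=\mathrm{Id}_2$, $\tau=c_g=1/2$ and
$\theta_c=(1/2,1/2)^\top$. The first term is $2-\sqrt2$ and the supremum is $1$. The
generic test then requires $r<\sqrt2-1$, whereas Theorem~\ref{th:rules} requires $r<1/2$.

\subsubsection*{Support functions}
The closest argument to ours is that of \citet{Ndiaye20}. For general separable
penalties, they prove that a group is identified when a strict inequality between support
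functions holds in every direction. They use Fermat's rule, a separation lemma for
sub-differentials, and the description of the interior of a convex set by its support
function. To reach $\mathcal{T}_g$ from there, one must still verify that inequality,
and features inside a group need a separate treatment. Lemma~\ref{lm:holder} supplies the
missing estimate. Applying it in the single direction $\hb_A$ makes the separation and
interior lemmas unnecessary, and \eqref{eq:delete} covers features as well as groups.

\subsubsection*{The radius}
The usual proof of Theorem~\ref{th:radius}, as in \citet[Theorem~6]{Ndiaye17} or
\citet[Lemma~4.1]{Saoud26}, is already short. It takes duality as known, and then uses
strong concavity of $D$ and a first order condition for the dual problem. Our only change
is to merge the two steps, since \eqref{eq:growth} both identifies the dual solution and
bounds the distance to it.

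\end{document}
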